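# A Greedy Proof That Menu Gaps Bound the Separation Between Bundling and Optimal Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller offers $k$ items to one additive buyer, whose values come from an arbitrarily correlated distribution $\mathcal D$. Psomas, Schvartzman and Weinberg showed that the ratio between optimal revenue and grand-bundle revenue, whenever it is defined, is at most $9$ times the *menu gap* of some sequence in the support of $\mathcal D$. Their proof modifies the mechanism twice and then chooses representatives from alternate dyadic price ranges.

We replace these steps by one greedy rule applied to the unmodified mechanism. The analysis is a telescoping sum. It covers infinite optimal revenue without a separate case, and it improves the constant $9$ to $1$, which is best possible.

We also give a short proof of their second theorem, by exhibiting a two-item sequence with infinite menu gap and aligned gap at most $2$. This repairs an error in the arXiv version of their proof.

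## 1 Introduction

Suppose that one additive buyer has values for $k$ items drawn from a distribution $\mathcal D$ known to the seller. For a single item, a posted price is optimal [Mye81]. For two or more correlated items, the optimal revenue $\mathrm{Rev}(\mathcal D)$ can be infinite even though $\mathrm{BRev}(\mathcal D)$, the best revenue from a posted price on the grand bundle, is finite [BCKW15, HN19].

Hart and Nisan [HN19] build such distributions from sequences of vectors for which a geometric quantity, now called MenuGap, is large. The main theorem of Psomas, Schvartzman and Weinberg [PSW22] is the converse: if $\mathrm{Rev}(\mathcal D)/\mathrm{BRev}(\mathcal D)$ is large, then the support of $\mathcal D$ contains such a sequence.

The purpose of this paper is to prove that converse more simply (Theorem 3). Up to a small tolerance, the whole construction is the following rule:

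> Among the valuations that pay more than the last one chosen, choose the one with the lowest value for the grand bundle.

Incentive compatibility bounds each rise in payment by a gap. A bundle price bounds the probability that the rise is paid. Summing over the rises finishes the argument.

The paper [PSW22] has a second main result, which separates MenuGap from its restriction to "aligned" allocations. We prove this too (Theorem 4), independently of Theorem 3.

Section 2 gives definitions. Section 3 states the results and compares the proofs with earlier ones. Sections 4 and 5 contain the proofs, which use no outside results.

## 2 Preliminaries

Let $\mathcal D$ be a distribution on $\mathbb R^k_{\ge0}$. A *mechanism* $M$ is a menu of options $(\vec q,p)\in[0,1]^k\times\mathbb R$ that contains $(\vec 0,0)$. A buyer with valuation $\vec v$ takes an option $(\vec q^M(\vec v),p^M(\vec v))$ maximizing $\vec v\cdot\vec q-p$, with ties broken in any measurable way. Comparison with the zero option gives

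$$p^M(\vec v)\le \vec v\cdot \vec q^M(\vec v)\le\|\vec v\|_1. \tag{1}$$

With $\vec v\sim\mathcal D$, write

$$\mathrm{Rev}(\mathcal D,M):=\mathbb E[p^M(\vec v)],\qquad \mathrm{Rev}(\mathcal D):=\sup_M \mathrm{Rev}(\mathcal D,M),\qquad \mathrm{BRev}(\mathcal D):=\sup_{r>0}\, r\Pr[\|\vec v\|_1\ge r].$$

We assume $0<\mathrm{BRev}(\mathcal D)<\infty$. This excludes only the cases in which $\mathrm{Rev}(\mathcal D)/\mathrm{BRev}(\mathcal D)$ reads $0/0$ or $\infty/\infty$. We allow $\mathrm{Rev}(\mathcal D)=\infty$.

### Brief Overview of the Two Gap Measures

The first measure is due to [HN19]. We use the notation of [PSW22].

**Definition 1.** Let $X=(\vec x_i)_{i=1}^N$ be a finite or infinite sequence of nonzero points in $\mathbb R^k_{\ge0}$, not necessarily distinct. Let $Q=(\vec q_i)_{i=0}^N$ be a sequence in $[0,1]^k$ with $\vec q_0=\vec 0$. Set

$$\mathrm{gap}_i^{X,Q}:=\min_{0\le j<i}\vec x_i\cdot(\vec q_i-\vec q_j),\qquad \mathrm{MenuGap}(X,Q):=\sum_{i=1}^N\frac{\mathrm{gap}_i^{X,Q}}{\|\vec x_i\|_1}.$$

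Then $\mathrm{MenuGap}(X)$ is the supremum of $\mathrm{MenuGap}(X,Q)$ over all $Q$ for which the sum is defined.

Given $X$, $Q$ and $\varepsilon>0$, Hart and Nisan construct a distribution on multiples of the $\vec x_i$ with $\mathrm{Rev}/\mathrm{BRev}\ge(1-\varepsilon)\,\mathrm{MenuGap}(X,Q)$ [HN19, Proposition 7.1].

The second measure, from [PSW22], requires each allocation to be a multiple of its valuation and ignores negative terms.

**Definition 2.** Let $X$ be a sequence of nonzero points in $[0,1]^k$. Let $C=(c_i)_{i=1}^N$ satisfy $0\le c_i\le 1/\|\vec x_i\|_\infty$, and read $c_0\vec x_0$ as $\vec 0$. Set

$$\mathrm{sgap}_i^{X,C}:=\min_{0\le j<i}\vec x_i\cdot(c_i\vec x_i-c_j\vec x_j),\qquad \mathrm{AlignGap}(X):=\sup_C\sum_{i=1}^N\frac{\max\{0,\mathrm{sgap}_i^{X,C}\}}{\|\vec x_i\|_1}.$$

## 3 Our Results

Our main result is Theorem 6 of [PSW22] with the factor $9$ removed. (All numbering from, and comments on, [PSW22] refer to its May 2022 arXiv version.)

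**Theorem 3.** *Let $\mathcal D$ be any distribution over $k$ items with $0<\mathrm{BRev}(\mathcal D)<\infty$. There is a finite or infinite sequence $X$ of points of $\mathrm{supp}(\mathcal D)$ such that*

$$\mathrm{MenuGap}(X)\ge\frac{\mathrm{Rev}(\mathcal D)}{\mathrm{BRev}(\mathcal D)}.$$

*In particular, $\mathrm{MenuGap}(X)=\infty$ when the ratio is infinite.*

The constant cannot be improved. If $\mathcal D$ is a point mass at $\vec x\neq\vec0$, then the ratio is $1$. For any sequence in its support, the bounds $\mathrm{gap}_i^{X,Q}\le\vec x\cdot(\vec q_i-\vec q_{i-1})$ telescope to $\mathrm{MenuGap}(X)\le1$.

We prove Theorem 3 in Section 4. For comparison, the proof in [PSW22] deletes the cheap options, sorts the others into dyadic price ranges, and deletes either the odd or the even ranges. It controls the revenue after each deletion and then picks one representative per surviving range. The parity step is needed because representatives of adjacent ranges might pay almost the same price.

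We instead let each chosen point determine the next price threshold. A small rise in payment then has to account for only a small slice of the revenue, so no options need to be deleted. Only two elementary estimates remain, the counterparts of Claims 18 and 19 of [PSW22], and we prove both below. The original proof also uses the cutoff $\mathrm{Rev}(\mathcal D)/100$, so infinite revenue needs an extra argument there. Our proof treats finite and infinite revenue together.

Our second result is Theorem 9 of [PSW22], with $2$ in place of $6$.

**Theorem 4.** *There is an infinite sequence $X$ in $[0,1]^2$ with $\mathrm{AlignGap}(X)\le2$ and $\mathrm{MenuGap}(X)=\infty$.*

We prove Theorem 4 in Section 5, without the Lagrangian relaxations and trigonometric estimates of [PSW22]. A new sequence is necessary: Appendix A shows that the one proposed there has infinite AlignGap.

### Additional Related Work

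Apart from [PSW22], the closest antecedent of our main proof is Theorem 5.1 of [HN19]. For a fixed mechanism with nonnegative payments, it states that

$$\sup_{\mathcal D}\frac{\mathrm{Rev}(\mathcal D,M)}{\mathrm{BRev}(\mathcal D)}=\int_0^\infty\frac{dt}{\inf\{\|\vec v\|_1:p^M(\vec v)\ge t\}}.$$

The idea of slicing revenue by payment level, and charging each slice to a bundle price, is therefore Hart and Nisan's. What we add is to cut the slices at the payments of the chosen near-minimizers themselves, so that the thickness of each slice is at most a gap.

Assadi, Kher, Li and Schvartzman [AKLS22] extend the converse of [PSW22] to buyers who may purchase several options. Their proof keeps the deletion and parity steps. We do not treat that model.

In Section 5, the use of layers comes from [HN13]. From [PSW22] we take the idea of raising one allocation coordinate between layers and the other within a layer.

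## 4 A Lossless Converse: Proof of Theorem 3

We first attach a sequence to an arbitrary mechanism. We then merge the sequences attached to better and better mechanisms.

### 4.1 Connecting Any Mechanism to MenuGap

**Proposition 5.** *For every mechanism $M$ and every $\varepsilon>0$, there are sequences $X$ in $\mathrm{supp}(\mathcal D)$ (possibly empty) and $Q$, with all gaps positive, such that*

$$\mathrm{Rev}(\mathcal D,M)\le\varepsilon+(1+\varepsilon)\,\mathrm{BRev}(\mathcal D)\cdot\mathrm{MenuGap}(X,Q).$$

*Proof.* Start from $(\vec q_0,p_0):=(\vec0,0)$. For $i=1,2,\dots$, let

$$S_i:=\{\vec v\in\mathrm{supp}(\mathcal D):p^M(\vec v)\ge p_{i-1}+\varepsilon\},\qquad r_i:=\inf_{\vec v\in S_i}\|\vec v\|_1 .$$

Stop if $S_i$ is empty. Otherwise $r_i\ge\varepsilon>0$ by (1), so we can choose $\vec x_i\in S_i$ with $\|\vec x_i\|_1\le(1+\varepsilon)r_i$. Let $(\vec q_i,p_i)$ be the option that $\vec x_i$ buys. Note that $p_i\ge p_{i-1}+\varepsilon$.

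The valuation $\vec x_i$ weakly prefers its own option to each earlier one. Hence $\vec x_i\cdot(\vec q_i-\vec q_j)\ge p_i-p_j\ge p_i-p_{i-1}$ for all $j<i$, and so

$$0<p_i-p_{i-1}\le\mathrm{gap}_i^{X,Q}. \tag{2}$$

Every valuation in $S_i$ would buy the grand bundle at price $r_i$. Therefore

$$\Pr[\vec v\in S_i]\le\frac{\mathrm{BRev}(\mathcal D)}{r_i}\le\frac{(1+\varepsilon)\,\mathrm{BRev}(\mathcal D)}{\|\vec x_i\|_1}. \tag{3}$$

The sets $S_i$ are nested, and either one of them is empty or $p_i\to\infty$. So each $\vec v\in\mathrm{supp}(\mathcal D)$ lies in exactly $S_1,\dots,S_m$ for some finite $m\ge0$. Since $\vec v\notin S_{m+1}$,

$$p^M(\vec v)<\varepsilon+p_m=\varepsilon+\sum_i(p_i-p_{i-1})\,\mathbf 1[\vec v\in S_i].$$

Taking expectations gives

$$
\begin{aligned}
\mathrm{Rev}(\mathcal D,M)&\le\varepsilon+\sum_i(p_i-p_{i-1})\Pr[\vec v\in S_i]\\
&\le\varepsilon+(1+\varepsilon)\,\mathrm{BRev}(\mathcal D)\sum_i\frac{\mathrm{gap}_i^{X,Q}}{\|\vec x_i\|_1}.
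\end{aligned}
$$

In the first line, sum and expectation commute because the terms are nonnegative. The second line applies (2) and (3). ∎

When $\mathrm{Rev}(\mathcal D)$ is finite, a nearly optimal $M$ and a small $\varepsilon$ already give the bound of [PSW22], with any constant greater than $1$ in place of $9$.

### 4.2 Wrapping Up

To reach the constant $1$ and include infinite revenue, we use the fact that inserting points cannot lower MenuGap. This is remarked in [PSW22], and we include the argument.

*Proof of Theorem 3.* Choose mechanisms $M_n$ with $\mathrm{Rev}(\mathcal D,M_n)\to\mathrm{Rev}(\mathcal D)$. Apply Proposition 5 to $M_n$ with $\varepsilon=1/n$ to obtain $(X_n,Q_n)$. Interleave the $X_n$ into one sequence $X$ that contains each as a subsequence, for instance by listing the $i$th point of $X_n$ in order of $n+i$.

Fix $n$, and extend $Q_n$ along $X$ from left to right. At each position outside $X_n$, repeat an earlier allocation (possibly $\vec q_0$) that has the largest inner product with the current point. These positions have gap zero. They introduce no new allocation, so the other gaps are unchanged. Thus $\mathrm{MenuGap}(X)\ge\mathrm{MenuGap}(X_n,Q_n)$, and

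$$\mathrm{Rev}(\mathcal D,M_n)\le\tfrac1n+\left(1+\tfrac1n\right)\mathrm{BRev}(\mathcal D)\cdot\mathrm{MenuGap}(X).$$

Let $n\to\infty$. ∎

## 5 Separating MenuGap and AlignGap: Proof of Theorem 4

Our sequence makes repeated sweeps through small slopes. Beyond a one-time gain of $1$, aligned allocations gain at most the square of the largest slope in each sweep. Unrestricted allocations gain a fixed amount at every point of the sweep.

### 5.1 Description of the Sequence

For $n=1,2,\dots$ in turn, create $4^n$ consecutive *layers*, each with *size* $n$ and *step* $1/(4^n\,n(n+1))$. Number all the layers $\ell=1,2,\dots$, and write $n_\ell$ and $\delta_\ell$ for the size and step of layer $\ell$. Then

$$\sum_\ell\delta_\ell=\sum_n\frac1{n(n+1)}=1,\qquad \sum_\ell n_\ell\delta_\ell=\sum_n\frac1{n+1}=\infty. \tag{4}$$

The sequence $X$ lists the layers in order. Layer $\ell$ consists of the points

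$$\vec x_{\ell,j}:=(1,\;2^{j-1}\delta_\ell),\qquad j=1,\dots,n_\ell .$$

Call the second coordinate the *slope*. Slopes increase within a layer, and every slope $s$ in layer $\ell$ satisfies

$$s^2\le4^{n_\ell}\delta_\ell^2\le\delta_\ell\le1. \tag{5}$$

So every point $\vec x$ of $X$ lies in $[0,1]^2$, with $\|\vec x\|_\infty=1$ and $1\le\|\vec x\|_1\le2$.

### 5.2 Upper Bounding AlignGap(X) by Telescoping

**Proposition 6.** $\mathrm{AlignGap}(X)\le2$.

*Proof.* Fix $C$, and select any finite set of positions $i_1<\dots<i_m$ at which sgap is positive. Since all $\ell_1$ norms are at least $1$, it suffices to show that these sgaps sum to at most $2$.

Let $s_t$ be the slope at position $i_t$, and let $a_t:=c_{i_t}\in[0,1]$. Put $a_0=s_0=s_{m+1}=0$. Comparing each selected position with the previous selected one, and the first with $\vec 0$, gives

$$
\begin{aligned}
\sum_{t=1}^m\mathrm{sgap}^{X,C}_{i_t}&\le\sum_{t=1}^m\big[a_t(1+s_t^2)-a_{t-1}(1+s_{t-1}s_t)\big]\\
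&=a_m+\sum_{t=1}^m a_ts_t(s_t-s_{t+1}).
\end{aligned}
$$

If $i_t$ and $i_{t+1}$ lie in the same layer, then the $t$th term of the last sum is nonpositive. Otherwise $i_t$ is the last selected position of its layer $\ell$, and the term is at most $s_t^2\le\delta_\ell$ by (5). The total is at most $1+\sum_\ell\delta_\ell=2$. ∎

### 5.3 Picking a Q to Lower Bound MenuGap(X)

**Proposition 7.** $\mathrm{MenuGap}(X)=\infty$.

*Proof.* Let $z_\ell:=\delta_1+\dots+\delta_\ell$, with $z_0:=0$. Set $\vec q_{\ell,j}:=(z_\ell,\,1-2^{-j})$, which lies in $[0,1]^2$ by (4). Consider any allocation $\vec q$ that precedes $\vec q_{\ell,j}$.

- If $\vec q$ is in layer $\ell$, then $\vec q\le(z_\ell,\,1-2^{1-j})$ coordinatewise. So $\vec x_{\ell,j}\cdot(\vec q_{\ell,j}-\vec q)\ge2^{j-1}\delta_\ell\cdot2^{-j}=\delta_\ell/2$.
- Otherwise $\vec q\le(z_{\ell-1},1)$ coordinatewise. So $\vec x_{\ell,j}\cdot(\vec q_{\ell,j}-\vec q)\ge\delta_\ell-2^{j-1}\delta_\ell\cdot2^{-j}=\delta_\ell/2$.

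Every gap in layer $\ell$ is therefore at least $\delta_\ell/2$. All $\ell_1$ norms are at most $2$, so (4) gives $\mathrm{MenuGap}(X,Q)\ge\frac14\sum_\ell n_\ell\delta_\ell=\infty$. ∎

Propositions 6 and 7 together prove Theorem 4.

## 6 Conclusion

The converse to the Hart–Nisan construction follows from a greedy choice of valuations, incentive compatibility, and one bundle price per step. It loses no constant factor. The separation between MenuGap and AlignGap also holds, and telescoping again supplies the upper bound.

Our argument for Theorem 3 relies on each deviation being to a single earlier option, so that the bounds in (2) telescope. It would be interesting to know whether adaptive thresholds also simplify or sharpen the analysis of [AKLS22], where deviations combine several options.

## Appendix A: Why Theorem 4 Needs a New Sequence

Nothing above depends on this appendix.

The upper bound on AlignGap in [PSW22] passes through their Observation 22. Its proof uses $\max\{0,s\}-s\le0$, which fails for $s<0$. Their sequence consists of ever finer sweeps of the whole unit quarter circle, and the next claim shows that no finite bound holds for it.

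We use one result of [HN13], restated as Theorem 5 of [PSW22]: there are nonzero points $\vec y_1,\vec y_2,\ldots\in[0,1]^2$ such that, with $\vec y_0=\vec0$,

$$\sum_{t\ge1}\ \min_{0\le u<t}\frac{\vec y_t\cdot(\vec y_t-\vec y_u)}{\|\vec y_t\|_1}=\infty. \tag{6}$$

**Claim 8.** *Let $X$ be a sequence on the quarter circle $\{\vec x\in\mathbb R^2_{\ge0}:\|\vec x\|_2=1\}$. If every tail of $X$ is dense in the quarter circle, then $\mathrm{AlignGap}(X)=\infty$.*

*Proof.* Fix $m$. By density, we can choose $i_1<\dots<i_m$ with each $\vec x_{i_t}$ arbitrarily close to $\vec y_t/\|\vec y_t\|_2$. Set $c_{i_t}:=\|\vec y_t\|_\infty/\|\vec x_{i_t}\|_\infty$, which Definition 2 permits, and set all other $c_i$ to $0$.

As the approximation improves, $c_{i_t}\vec x_{i_t}\to\vec y_t$ and $\vec x_{i_t}/\|\vec x_{i_t}\|_1\to\vec y_t/\|\vec y_t\|_1$. The unselected positions only repeat the zero allocation, so $\mathrm{sgap}^{X,C}_{i_t}/\|\vec x_{i_t}\|_1$ tends to the $t$th term of (6). No position contributes negatively to AlignGap. Hence $\mathrm{AlignGap}(X)$ is at least the $m$th partial sum of (6), for every $m$. ∎
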